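# On the Exact Computational Power of Modern Neural Network Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers and Neural GPUs are Turing complete under some design choices, and symmetries of the input rule out completeness under others. We determine exactly what they compute in both situations. A Transformer with an unmasked encoder sees only the distribution of its input tokens. We prove that, with softmax attention, it is a universal computer over such distributions. It accepts exactly the effectively open sets of probability measures and computes exactly the computable functionals. For Lipschitz functionals, polynomial time corresponds to polynomially many decoding steps. One fixed network with one decoder layer does all of this, and only its seed changes. As a consequence we obtain a necessary and sufficient condition for a bounded computable positional encoding to give Turing completeness. We prove corresponding characterizations for hard attention and for Neural GPUs with circular convolutions. Finally, we answer a question of Pérez, Marinković and Barceló: their completeness results need neither residual connections nor gates.

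## 1 Introduction

Before asking whether an architecture can learn an algorithm, one would like to know which algorithms it can express. Pérez, Marinković and Barceló (2019), henceforth PMB, studied this question for the *Transformer* (Vaswani et al., 2017) and the *Neural GPU* (Kaiser & Sutskever, 2016). They proved the first Turing complete using hard attention and a specially chosen positional encoding, and the second using gates and zero padding.

They also found two obstructions. Without positional encodings a Transformer sees only the proportions of its input symbols. With circular convolutions a Neural GPU cannot tell a word from its powers. Their results leave open whether there are further obstructions, which positional encodings give completeness, and which parts of the architectures are necessary.

Our main contribution is an exact description of the power of softmax Transformers (Theorem 3.2). We regard the input as a probability measure on tokens. Every output of the network is a computable, and hence continuous, function of this measure. We show that *this is the only limitation*. The description of the accepted inputs also holds when the decoder emits tokens from a finite vocabulary (Theorem 3.4).

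This identifies the class of accepted languages for every bounded computable positional encoding at once. In particular, an encoding gives Turing completeness if and only if it is injective and keeps different input lengths effectively apart (Theorem 3.6). For the hard attention of PMB, injectivity alone is necessary and sufficient, and their invariance result has an exact converse (Theorem 3.7). We then remove all residual connections from the Transformer (Theorem 3.8), remove the gates from the Neural GPU, and characterize circular convolutions (Section 4).

The body of the paper gives the main ideas. Complete proofs are in the appendix.

**Background work.** Turing completeness of finite recurrent networks is due to Siegelmann & Sontag (1995). For Transformers, the result of PMB was refined by Bhattamishra et al. (2020) and Merrill & Sabharwal (2024). Completeness with softmax attention has since been obtained through counter machines (Jiang et al., 2025) and with continuous feedback (Yin & Gao, 2026). Causal masks or sliding windows over the input can replace positional encodings (Yin & Gao, 2026; Li et al., 2026). These works exhibit particular sources of positional information that suffice. Sälzer et al. (2025) characterize hard-attention encoders without positional encodings, with no decoding steps. We know of no earlier characterization that covers arbitrary bounded encodings.

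A second line of work concerns approximation. Yun et al. (2020) treat a fixed input length. Furuya et al. (2025), whose view of attention as acting on measures we adopt, treat all lengths together. In both cases the network changes with the target function and the accuracy. Ours depends on neither. Closest to this aspect of our result is the work of Abadie et al. (2026), who approximate continuous real functions with recurrent networks by way of Turing machines that control a neural state. Our Lemma A.1 is a device of that kind. Other borrowed ideas are credited where we use them.

## 2 Preliminaries

Weights are rational and arithmetic is exact. We write $\operatorname{clip}(x,a,b)=\min(b,\max(a,x))$ and $\sigma(x)=\operatorname{clip}(x,0,1)$. A *ReLU network* is a finite composition of rational affine maps and coordinatewise ReLUs. Such networks compute $\min$, $\max$, $|\cdot|$ and $\operatorname{clip}$. They can also take any prescribed rational values on finitely many rational points.

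Our networks produce vectors $y_1,y_2,\ldots$, and $o_t$ denotes the first coordinate of $y_t$. Words are nonempty, over an alphabet $\Sigma$ with at least two letters.

**Definition 2.1.** A network *accepts* an input if $o_t>0$ for some $t$. A class of networks is *Turing complete* if it accepts exactly the recursively enumerable (r.e.) languages.

PMB allow any linear-time test on $y_t$. We fix a simple test so that it does none of the computing. In our constructions of accepting networks, $o_t$ is always $0$ on rejected inputs and reaches $1$ on accepted ones. They therefore also work with the test $o_t=1$.

Let $\Omega=[-1,1]^D$ with the maximum norm, and let $\mathcal P$ be the set of Borel probability measures on $\Omega$. It is compact under the Wasserstein distance
$$W(\mu,\nu)=\sup_{g\ 1\text{-Lipschitz}}\Big(\int g\,d\mu-\int g\,d\nu\Big),$$
which is also the least value of $\mathbb E\|x-x'\|$ over couplings of $\mu$ and $\nu$. A measure is *rational* if it is supported on finitely many rational points and has rational weights. Rational measures are dense, and their distances can be computed exactly by linear programming. The following notions are standard in computable analysis (Weihrauch, 2000).

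**Definition 2.2.** A subset of $\mathcal P$ is *effectively open* if it is the union of an r.e. family of open balls with rational centers and radii. A functional $\Phi:\mathcal P\to[0,1]$ is *computable* if it has a computable modulus of uniform continuity and some algorithm, given a rational $\nu$ and $k$, approximates $\Phi(\nu)$ within $1/k$. A Lipschitz functional is *polynomial-time computable* if such an algorithm runs in time polynomial in $k$ and the size of $\nu$.

We use the fact that counter machines compute all partial recursive functions (Minsky, 1967), and the following construction. Encode a finite or infinite binary stack $b_1b_2\cdots$ by $\sum_i(2b_i+1)4^{-i}$, and encode a control state by a one-hot vector.

**Theorem 2.3** (Siegelmann & Sontag, 1995). *For every deterministic machine with finitely many stacks and binary input lines, one step is computed exactly on encoded configurations by a feed-forward network of $\sigma$-units with rational weights.*

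## 3 The Transformer architecture

We use the encoder-decoder formalization of PMB, with sums over the input written as integrals. An input sequence $x_1,\ldots,x_n\in\Omega$ corresponds to $\mu=\frac1n\sum_i\delta_{x_i}$. For a query $q$ and key and value functions $k,v$, put
$$\operatorname{Att}_\mu(q,k,v)=\frac{\int e^{\langle q,k(x)\rangle}v(x)\,d\mu(x)}{\int e^{\langle q,k(x)\rangle}\,d\mu(x)}.$$
On sequences this is the usual softmax attention, since the factors $1/n$ cancel.

**Encoder and decoder.** The encoder starts from a rational affine embedding $z:\Omega\to\mathbb R^d$. Each layer replaces $z$ by $O(a)+a$, where
$$a(x)=\operatorname{Att}_\mu\big(Q(z(x)),K\circ z,V\circ z\big)+z(x).$$
After zero or more layers, two final maps produce keys $k^e(x)$ and values $v^e(x)$. A decoder layer maps $u_0,\ldots,u_t$ to $u'_0,\ldots,u'_t$ by
$$p_i=\operatorname{Att}\big(Q(u_i),(K(u_j))_{j\le i},(V(u_j))_{j\le i}\big)+u_i,$$
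$$a_i=\operatorname{Att}_\mu(p_i,k^e,v^e)+p_i,\qquad u'_i=O(a_i)+a_i.$$
The added terms are the *residual connections*. The decoder starts from a *seed* $y_0$, which is rational unless stated otherwise. It obtains $y_{t+1}$ by applying its layers to $y_0,\ldots,y_t$ and a final map $F$ to the last resulting vector. All position-wise maps are ReLU networks. A bounded computable positional encoding may be added to reserved coordinates of the decoder inputs. Our constructions ignore it.

A Transformer *computes* $\Phi$ if there is a computable $\tau$ such that $|o_t(\mu)-\Phi(\mu)|\le1/k$ for all $\mu$, $k$ and $t\ge\tau(k)$. Note that $\tau$ does not depend on the input length.

### 3.1 Continuity

Proportion invariance says that equal measures give equal outputs. With softmax attention, nearby measures also give nearby outputs.

**Proposition 3.1.** *For each $t$, the map $\mu\mapsto y_t(\mu)$ is Lipschitz. If the seed is rational, a Lipschitz constant can be computed from $t$, the accepted set is effectively open, and any functional that the Transformer computes is computable.*

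### 3.2 Completeness of the Transformer over measures

Our main result is the converse.

**Theorem 3.2.** *For every $D$ there is a softmax Transformer $N_D$, with no encoder layer and one decoder layer, that has the following properties.*

1. *A set $U\subseteq\mathcal P$ is accepted by some Transformer if and only if it is effectively open. In that case it is accepted by $N_D$ with a rational seed.*
2. *A functional $\Phi$ is computed by some Transformer if and only if it is computable. In that case it is computed by $N_D$ with a rational seed.*
3. *A Lipschitz functional is computed by some Transformer with polynomial $\tau$ if and only if it is polynomial-time computable. Again $N_D$ suffices.*
4. *With real seeds, $N_D$ accepts every open set, and every continuous $\Phi:\mathcal P\to[0,1]$ is the uniform limit of its outputs.*

The network $N_D$ accesses its input only through the vectors
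$$m_\mu(q)=\frac{\int x\,e^{\langle q,x\rangle}d\mu(x)}{\int e^{\langle q,x\rangle}d\mu(x)}.$$
These suffice to reconstruct the input efficiently, even if the attention is never sharp.

**Lemma 3.3.** *Given $k$, one can compute in time polynomial in $k$ a precision $b$, polynomial in $k$, and a list of dyadic queries $q\ge0$ with $\|q\|_1\le1/4$, with the following property. From any $2^{-b}$-approximations of the vectors $m_\mu(q)$ one can compute, in time polynomial in $k$, a rational $\nu$ with $W(\mu,\nu)<1/k$.*

*Proof sketch of Theorem 3.2.* We would like to run a Turing machine on the digits of the vectors in Lemma 3.3. The difficulty is that digits are discontinuous functions of $\mu$, so by Proposition 3.1 any attempt to extract them must sometimes fail. The decoder therefore makes several attempts with shifted copies of the numbers. With each attempt it computes a continuous confidence value. The confidence is positive only if all digits are exact, and it equals $1$ for at least one shift. The output moves toward the result of an attempt by at most its confidence. A separate scheduler, which never sees the input, resets the Turing machine between attempts. ∎

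**Finite vocabularies.** So far the decoder feeds back real vectors, as in PMB. In a *finite-vocabulary* Transformer, $F$ instead returns one logit for each of finitely many rational token vectors, and $y_{t+1}$ is a token with the largest logit. We say that it accepts if a designated token is eventually emitted, however ties are resolved.

**Theorem 3.4.** *Finite-vocabulary softmax Transformers accept exactly the effectively open sets. One decoder layer suffices.*

### 3.3 Positional encodings

A *bounded encoding* is a computable sequence $\operatorname{pos}:\mathbb N\to[-1,1]^m$. The case $m=0$ means no encoding. Let $e_a$ be the one-hot vector of the letter $a$, and let $D=|\Sigma|+m$. For $w=a_1\cdots a_n$ define
$$\mu_w=\frac1n\sum_{i=1}^n\delta_{(e_{a_i},\operatorname{pos}(i))},\qquad \pi_n=\frac1n\sum_{i=1}^n\delta_{\operatorname{pos}(i)}.$$
The usual input vector $f(a_i)+\operatorname{pos}(i)$, with $\operatorname{pos}$ padded by zeros, is a linear image of the token $(e_{a_i},\operatorname{pos}(i))$. Theorems 3.2 and 3.4 give the following.

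**Corollary 3.5.** *With a bounded encoding, softmax Transformers accept exactly the languages $\{w\mid\mu_w\in U\}$ with $U$ effectively open.*

For example, without an encoding they accept the words with more $a$'s than $b$'s, but not the words with equally many. We can now say which encodings give completeness.

**Theorem 3.6.** *Softmax Transformers with a bounded encoding $\operatorname{pos}$ are Turing complete if and only if*

1. *$\operatorname{pos}$ is injective, and*
2. *there is a computable $r:\mathbb N\to\mathbb Q_{>0}$ with $W(\pi_n,\pi_{n'})\ge r(n)$ whenever $n'\ne n$.*

For an injective encoding, condition 2 holds if the mean of some group of coordinates under $\pi_n$ is never zero and tends to zero at a computable rate. Indeed, this separates $n$ from all large $n'$, and the finitely many remaining distances are positive and computable. One example is $\operatorname{pos}(i)=1/i$. Another is any sinusoidal encoding that contains $(\cos i,\sin i)$, whose mean has Euclidean norm $|\sin(n/2)|/(n\sin(1/2))$.

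In contrast, take $\operatorname{pos}(1)=0$ and $\operatorname{pos}(i)=1/i$ for $i\ge2$. This encoding is injective but does not give completeness, because $\pi_n\to\pi_1$.

**Hard attention.** In the attention used by PMB, the result is the average of the values at the positions that minimize $|\langle q,k\rangle|$. We call this *hard attention*. It is discontinuous, and the topological condition disappears.

**Theorem 3.7.** *Let $\operatorname{pos}$ be a bounded encoding with exactly computable rational values. Hard-attention Transformers accept $L$ if and only if $L$ is r.e. and membership of $w$ in $L$ depends only on $\mu_w$. Hence they are Turing complete if and only if $\operatorname{pos}$ is injective. Without an encoding, they accept exactly the r.e. proportion-invariant languages.*

### 3.4 Residual connections

PMB ask whether residual connections are essential for their completeness theorem. They are not. The next result uses their attention and one coordinate of their (unbounded) encoding.

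**Theorem 3.8.** *Hard-attention Transformers with $\operatorname{pos}(i)=i$, one decoder layer and no residual connections are Turing complete.*

*Proof sketch.* Each output vector is the change in the configuration of a counter machine. Self-attention averages these changes, which gives the configuration up to a positive factor. Each of the first few input positions stores one transition, and attention over the input selects the transition that applies. ∎

Bhattamishra et al. (2020) state that the residual connection around the attention over the input is necessary for completeness. Their argument is that without it the decoder emits only finitely many distinct vectors on a given input. This is also true of our network, so it does not restrict language recognition. For Theorem 3.2, however, that connection is necessary.

**Proposition 3.9.** *If the last decoder layer of a softmax Transformer omits the summand $+\,p_i$, then it does not compute the computable functional $\mu\mapsto\sqrt{W(\mu,\delta_0)}$.*

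## 4 Neural GPUs

A Neural GPU places the embedded input letters in $n$ cells and iterates
$$S'=U(S)\odot S+(1-U(S))\odot F(R(S)\odot S).$$
Each of $U,R,F$ is a convolution, followed by a bias and an activation ($\sigma$, logistic or $\tanh$). The output is read from cell $n$. As in PMB, we consider *uniform* networks, whose biases are the same in every cell. We call a network *gate-free* if $U\equiv0$ and $R\equiv1$.

**Theorem 4.1.** *Gate-free uniform Neural GPUs with zero padding are Turing complete, even with an update $S'=\sigma(K*S)$ whose kernel has length two.*

For circular convolutions, the role of $\mu_w$ is played by the bi-infinite repetition $\hat w$ of $w$, indexed so that $\hat w_1\cdots\hat w_n=w$. Call $L$ *locally enumerable* if there is an r.e. set $G$ such that $w\in L$ exactly when $\hat w_{-r}\cdots\hat w_r\in G$ for some $r$. This is effective openness in the space of sequences.

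**Theorem 4.2.** *Uniform Neural GPUs with circular convolutions accept exactly the locally enumerable languages. Gate-free networks with kernels of length three suffice.*

The upper bound is the familiar indistinguishability argument for anonymous networks (Angluin, 1980). It shows, for instance, that $a^+$ is not accepted, although this language does not distinguish a word from its powers.

## 5 Final Remarks and Future Work

A softmax Transformer sees a measure, and a circular Neural GPU sees a periodic sequence. Each accepts exactly the effectively open properties of what it sees. For bounded encodings, Turing completeness thus becomes a question about how words are placed in the space of measures.

Our results concern expressiveness, not learning. They use unbounded precision and, like those of PMB, omit layer normalization. Theorems 3.4 and 3.8 use counter machines, and we claim no polynomial time bound for them. We have not classified unbounded encodings. We also leave open whether softmax Transformers with sinusoidal encodings remain Turing complete without any residual connection.

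## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

Suppose that $g(\mu,x,x')$ is bounded and $C$-Lipschitz in each argument. Then $\int g(\mu,x,x')\,d\mu(x')$ is bounded, $C$-Lipschitz in $x$, and $2C$-Lipschitz in $\mu$. Boundedness and the Lipschitz property are also preserved, with explicit constants, by ReLU networks, products, exponentials, and quotients whose denominators have a positive lower bound. An attention denominator is at least $e^{-B}$ when its scores are bounded by $B$.

Induction over layers and steps gives a Lipschitz constant $C_t$ for $y_t$. If the seed is rational, $C_t$ is computable, and $y_t(\nu)$ can be approximated to any accuracy for rational $\nu$.

Enumerate the rational balls $B(\nu,r)$ such that $o_t(\nu)>C_tr$ for some $t$. Each consists of accepted measures. By density and continuity, they cover the accepted set. If the network computes $\Phi$, then $o_{\tau(k)}$ and $C_{\tau(k)}$ provide the approximations and the modulus required by Definition 2.2. ∎

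### A.2 Proof of Lemma 3.3

Let $Z(q)=\int e^{\langle q,x\rangle}d\mu(x)$. We first recover $\mu$ from $Z$, adapting the classical Bernstein-polynomial solution of the Hausdorff moment problem. We then recover $Z$ from $m_\mu$. Constants may depend on $D$.

**From $Z$ to $\mu$.** Let $N$ be the least power of two with $N\ge16D^2k^2$. Let $h=N^{-2}$, and for $\xi\in[-1,1]$ put
$$s(\xi)=\frac{e^{h\xi}-e^{-h}}{e^h-e^{-h}}\in[0,1].$$
Since $s(-1)=0$, $s(1)=1$ and $|s''|\le h$, we have $|2s(\xi)-1-\xi|\le h$.

Draw $x$ from $\mu$, and then draw $\beta_l\sim\operatorname{Bin}(N,s(x_l))$ independently for $l\le D$. Let $\nu^*$ be the law of $2\beta/N-\mathbf 1$. Given $x$, each coordinate of this vector has standard deviation at most $N^{-1/2}$. Hence
$$W(\mu,\nu^*)\le h+D/\sqrt N\le\frac1{2k}.$$
The weight of the atom indexed by $\beta$ is
$$\int\prod_{l=1}^D\binom N{\beta_l}s(x_l)^{\beta_l}(1-s(x_l))^{N-\beta_l}\,d\mu=\sum_{\alpha\in\{0,\ldots,N\}^D}c_{\beta\alpha}Z(h\alpha).$$
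Both $s$ and $1-s$ are affine in $e^{h\xi}$, with coefficients whose absolute values sum to at most $2/h$. So $\sum_\alpha|c_{\beta\alpha}|\le(4/h)^{DN}$, and the coefficients can be approximated in polynomial time.

Consequently, $O(N\log N)$ bits of each $Z(h\alpha)$ determine the weights with total error at most $1/(8k)$. Replacing negative weights by zero and normalizing at most doubles this error. Since $\Omega$ has diameter $2$, the resulting rational measure $\nu$ satisfies $W(\nu,\nu^*)\le1/(4k)$.

**From $m_\mu$ to $Z$.** Fix $q=h\alpha$, so that $\|q\|_1\le D/N\le1/4$. Then
$$\log Z(q)=\int_0^1g(\zeta)\,d\zeta,\qquad g(\zeta)=\langle q,m_\mu(\zeta q)\rangle.$$
For complex $|\zeta|\le3$ we have $\operatorname{Re}Z(\zeta q)\ge e^{-3/4}\cos(3/4)>1/3$. Thus $g$ is analytic on this disk and $|g|<2$ there. Cauchy's estimate gives $|g^{(J)}|/J!\le2^{1-J}$ on $[0,1]$.

Let $J$ be a power of two, and interpolate $g$ at the nodes $j/J$, $1\le j\le J$. The interpolation error on $[0,1]$ is at most $2^{1-J}$. The absolute values of the Lagrange basis polynomials sum to at most $J^J$. Integrating the interpolant of the approximate data therefore gives $\log Z(q)$ within
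$$2^{1-J}+J^J2^{-b}.$$
Suitable $J=O(N\log N)$ and $b=O(J\log J)$ give the required accuracy. The queries are the polynomially many dyadic vectors $(j/J)h\alpha$.

By imposing a time limit and a default answer, we may assume that the algorithm returns a rational measure on arbitrary data. ∎

### A.3 Proof of Theorem 3.2

Consider finitely many real *registers* with values in $[-4,4]$. They include the output $o$ and a query vector $q$. An *instruction* is a ReLU network that computes new register values, clipped to $[-4,4]$, from the old values and $m_\mu(q)$. A *program* is an infinite sequence of instructions, without branching.

**Lemma A.1.** *For every finite set of instructions there is a Transformer, with no encoder layer and one decoder layer, that executes any program from a suitable seed, with idle steps interspersed. The timing is independent of $\mu$. For a computable program the seed is rational, and the number of steps is polynomial in the time needed to generate the instructions.*

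*Proof.* The vector $y_t$ holds the registers $r$ and the encoded configuration of a universal stack machine, the *scheduler*. It also has $D$ answer coordinates, which are zero.

Set the self-attention values and $O$ to zero. Let $k^e(x)$ be $x$ placed in the coordinates of $q$, and let $v^e(x)$ be $x$ placed in the answer coordinates. Then $F$ receives $y_t$ together with $m_\mu(q)$. It advances the scheduler by Theorem 2.3, clears the answer coordinates, and sets
$$r\leftarrow r+\sum_g\operatorname{clip}\big(g(r,m_\mu(q))-r,\,-8s_g,\,8s_g\big).$$
Here $s_g\in\{0,1\}$ indicates whether the state of the scheduler requests instruction $g$. At most one $s_g$ is nonzero, so this executes the requested instruction exactly.

For a computable program, the seed contains the finite code of an algorithm that generates it. For an arbitrary program, it contains the whole sequence on an infinite stack. ∎

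**The instructions.** We reserve some registers for the configuration of a second universal stack machine, the *worker*. There are instructions to reset it, and to advance it one step with its input lines set to constants or to the content of a register. After finishing a computation, the worker waits and then supplies the binary digits of its answer on request. An instruction $e\leftarrow e/2+\text{digit}$ assembles these digits, least significant first, in a register $e$.

The instructions $r\leftarrow0$, $r\leftarrow r/2$ and $r\leftarrow(r+1)/2$ load any dyadic number of $[0,1)$ into a register. We also include the assignments displayed below. This finite set depends only on $D$, and Lemma A.1 turns it into $N_D$.

**The program.** For each $k$, let $A_k$ map rational measures to dyadic numbers in $[0,1]$. We choose these maps later. The program starts with $o=0$ and runs rounds $k=1,2,\ldots$.

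In round $k$, Lemma 3.3 asks for $R$ real numbers, each a coordinate of some $m_\mu(q)$, to precision $2^{-b}$. Let $B=b+2$, let $\rho$ be least with $2^\rho>R$, and let $\gamma=2^{-B-\rho-1}$. For each shift $\theta=2\gamma j$ with $0\le j<2^\rho$, the program makes the following *attempt*. (Shifted copies are used to handle the failure of digit extraction in Lu et al., 2021.)

1. Reset the worker and set $c\leftarrow1$. Give the worker code that reads $R$ numbers $\hat s$ of $B$ binary digits each, applies Lemma 3.3 to the numbers $4\hat s-2$, and returns $A_k(\nu)$. Such code always exists, as there are finitely many possible inputs.
2. For each of the $R$ numbers $\xi$, load its query and set $s\leftarrow(\xi+2)/4+\theta$. Then repeat the following $B$ times.
   - Set $u\leftarrow s-1/2$.
   - Apply $u\leftarrow\operatorname{clip}(2u,-2,2)$ a total of $B+\rho+2$ times.
   - Set $c\leftarrow\min(c,\sigma(|u|-1))$.
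   - Pass $\sigma(u)$ to the worker, and set $s\leftarrow\sigma(2s-\sigma(u))$.
3. Run the worker long enough to finish on every binary input of this length, and assemble its answer, padded to a common number of digits, in $e$.
4. Set $o\leftarrow o+\operatorname{clip}(e-o,-c,c)$.

**Correctness.** If an attempt ends with $c=0$, it leaves $o$ unchanged. The worker may then hold meaningless values, but it is reset before its next use.

If an attempt ends with $c>0$, then $|u|>1$ in every extraction. Each $\sigma(u)$ was therefore exactly the next binary digit of $(\xi+2)/4+\theta$. Since $0\le\theta<2^{-B}$, we get $|4\hat s-2-\xi|\le2^{-b}$. Hence $e=A_k(\nu)$ for some $\nu$ with $W(\mu,\nu)<1/k$. Call any number of this form *$k$-valid*. Step 4 moves $o$ toward $e$ without passing it, and sets $o=e$ if $c=1$.

Some attempt in each round has $c=1$. Indeed, modulo $2^{-B}$ the shifted copies of one number are equally spaced, at distance $2\gamma$. So at most one shift puts that number at distance less than $\gamma$ from $2^{-B}\mathbb Z$. As $2^\rho>R$, some shift does this to none of the $R$ numbers. For that shift, $|s-1/2|\ge\gamma$ in every extraction. Since $2^{B+\rho+2}\gamma=2$, we always get $|u|=2$.

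We have shown two facts.

- (a) At all times, $o$ is a convex combination of $0$ and valid numbers.
- (b) Throughout round $k+1$, $o$ is a convex combination of $k$-valid and $(k+1)$-valid numbers.

**Open sets.** Let $U=\bigcup_iB(\nu_i,r_i)$. Put $A_k(\nu)=1$ if $W(\nu,\nu_i)+1/k\le r_i$ for some ball enumerated within $k$ steps, and $A_k(\nu)=0$ otherwise. If $\mu\notin U$, all valid numbers are $0$, so $o$ is always $0$ by (a). If $\mu\in U$, all $k$-valid numbers are $1$ for large $k$, so $o$ is eventually $1$ by (b).

**Functionals.** Let $A_k(\nu)$ be within $1/k$ of $\Phi(\nu)$, and let $\omega$ be the modulus of continuity of $\Phi$. By (b), at all times after round $k$,
$$|o-\Phi(\mu)|\le1/k+\omega(1/k).$$

These two constructions prove part 4. If $U$ is effectively open or $\Phi$ is computable, the program is computable. Together with Proposition 3.1, this proves parts 1 and 2.

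If $\Phi$ is Lipschitz and polynomial-time computable, the first $k$ rounds are generated in time polynomial in $k$ and leave an error $O(1/k)$. This is one direction of part 3.

For the other direction, simulate $t=\tau(2k)$ steps of the given Transformer on a rational $\nu$. All activations are bounded by $2^{O(t)}$, because attention takes convex combinations and ReLU networks grow at most linearly. Softmax is Lipschitz in its scores, so each decoding step amplifies errors by at most $2^{O(t)}$. Polynomially many bits therefore give $o_t(\nu)$ within $1/(2k)$. Each softmax is evaluated in polynomial time after subtracting its largest score. ∎

### A.4 Proof of Theorem 3.4

By König's lemma, $\mu$ is accepted if and only if, for some $t$, no sequence of $t$ non-accepting tokens can be generated. This says that in each of these finitely many sequences, some token has a strictly smaller logit than another token would have at that step. For a fixed sequence, the logits are computable and Lipschitz in $\mu$ with computable constants, as in Section A.1. So the accepted set is effectively open.

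For the converse we simulate a counter machine through token counts, as do Jiang et al. (2025), and add an instruction that probes $m_\mu$.

**Counters.** A configuration is a vector $z$ consisting of a one-hot state vector $I$, the counters, and a clock $T$. The seed is the initial configuration, with $T=1$. There is one token for each transition. Its vector is the change that the transition makes to $z$, which includes adding $1$ to $T$. Self-attention with zero scores writes $z/T$ into fresh coordinates.

Suppose that state $s$ tests whether an integer linear form $\ell(z)$ is positive. Give its two transitions the logits
$$\alpha=\min\big(I_s,\max(0,\ell(z))\big)/T,\qquad\beta=I_s/T-\alpha.$$
These are ReLU functions of $z/T$. If $s$ is the current state, the correct transition has logit $1/T$ and the other has logit $0$. Otherwise both have logit $0$. An unconditional transition has logit $I_s/T$.

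**Probes.** The machine has counters $N,\Theta$ and $Q=(Q_1,\ldots,Q_D)$. For an integer $\Lambda$ chosen below, the attention over the input uses the query $\Lambda Q/T$. For each coordinate $l$ there is a probe state. It idles, with logit $\alpha$, while $\ell(z)=\Lambda N-T$ is positive. Its two exits have logits $\beta+\eta$ and $\beta-\eta$, where
$$\eta=\operatorname{clip}\big(m_\mu(\Lambda Q/T)_l-(2\Lambda\Theta/T-1),\,-\beta/2,\,\beta/2\big).$$
If this state is entered with $T\le\Lambda N$, it is left when $T=\Lambda N$. The exit then compares $m_\mu(Q/N)_l$ with $2\Theta/N-1$. In case of equality either exit may be taken.

To compare $m_\mu(q)_l$ with a dyadic $\theta\in[-1,1]$, for $q$ as in Lemma 3.3, the machine loads integers with $Q/N=q$ and $2\Theta/N-1=\theta$. It then doubles all these counters repeatedly, until a test finds $T<\Lambda N$, and enters the probe state.

One doubling and test takes at most $CN$ steps, where $N$ is the value before doubling and the integer $C$ depends only on $D$. If the loop starts at time $T_0$, then $T\le T_0+CN$ after every pass, with $N$ now the current value. So the loop terminates for $\Lambda=C+1$.

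By binary search the machine can approximate $m_\mu(q)$ to any precision, however ties are resolved. For $k=1,2,\ldots$ it computes $\nu$ by Lemma 3.3, and it accepts if $A_k(\nu)=1$, with $A_k$ as defined for open sets in Section A.3. It accepts exactly when $\mu\in U$. ∎

### A.5 Proof of Theorem 3.6

Write $d(u,w)=W(\mu_u,\mu_w)$. This is a computable real, uniformly in $u$ and $w$. Every language in Corollary 3.5 is r.e.

**Sufficiency.** If $\operatorname{pos}$ is injective, then $\mu_w$ determines $w$. We can therefore compute a positive lower bound on $d(u,w)$ over the finitely many $u\ne w$ of the same length. For other lengths, projecting onto the positional coordinates gives $d(u,w)\ge r(|w|)$. Thus from $w$ we can compute a rational ball that contains $\mu_w$ and no other $\mu_u$. For an r.e. language $L$, the union of these balls over $w\in L$ is effectively open, and Corollary 3.5 applies.

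**Necessity.** Assume Turing completeness. All singleton languages are accepted, so $w\mapsto\mu_w$ is injective. If $\operatorname{pos}(i)=\operatorname{pos}(j)$ with $i\ne j$, exchanging two different letters at these positions would preserve $\mu_w$. So $\operatorname{pos}$ is injective.

Order the words by length and then lexicographically. For each word $u$ other than the first, compute an earlier word $p(u)$ such that
$$d(u,p(u))\le2\min_{v<u}d(u,v).$$
This is possible because the distances are positive and computable. Color the words with two colors so that $u$ and $p(u)$ always differ. Both color classes are decidable, so each is defined by an effectively open set.

Given $w$, search the set for its color until a ball containing $\mu_w$ is found. This yields a rational $\varepsilon>0$ such that all words at distance less than $\varepsilon$ from $w$ have the color of $w$. Suppose that a later word $u$ had $d(u,w)<\varepsilon/3$. Then
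$$d(p(u),w)\le d(p(u),u)+d(u,w)\le3\,d(u,w)<\varepsilon,$$
so $u$ and $p(u)$ would have the same color, a contradiction.

There are finitely many earlier words. We can therefore compute a positive lower bound on $d(u,w)$ over all $u\ne w$. Since $d(a^n,a^{n'})=W(\pi_n,\pi_{n'})$, condition 2 follows. ∎

### A.6 Proof of Theorem 3.7

Hard attention is a conditional average under $\mu_w$. By induction, all outputs depend only on $\mu_w$. They can be computed in exact rational arithmetic, so the accepted language is r.e.

For the converse, use keys $(x,1)$ and values $x$. We show that finitely many attention results certify the input measure.

**Certificates.** Let $\lambda$ be an integer linear form. The query $(\lambda,-\theta)$, or any positive multiple of it, selects the tokens for which $\lambda(x)$ is closest to $\theta$. Let $A(\theta)$ be $\lambda$ applied to the result.

If an atom $c$ of the image measure $\lambda_*\mu$ is the unique closest atom to $\theta$, then $A(\theta)=c$. At the midpoint of two consecutive atoms, $A$ is their weighted mean, which lies strictly between them. So if $A$ takes the value $c$ at two distinct points, then $c$ is an atom, and it is the unique closest atom to both points.

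Fix a word $u$, and let $c_1<\cdots<c_r$ be the atoms of $\lambda_*\mu_u$. Record the values of $A$ for $\mu_u$ at one point to the left of $\lambda(\Omega)$, at one point to its right, and at
$$c_i+t\,(c_{i+1}-c_i),\qquad t\in\{\tfrac13,\tfrac25,\tfrac12,\tfrac35,\tfrac23\},\quad i<r.$$
Suppose that $\mu_w$ gives the same values. The two outer points show that $c_1$ and $c_r$ are the extreme atoms of $\lambda_*\mu_w$. The points with $t=\frac13,\frac25$ show that $c_i$ is an atom and that there is no other atom in the first four fifths of the gap. The points with $t=\frac35,\frac23$ do the same from the other side. So the two image measures have the same atoms. The midpoints give the ratios of consecutive weights. Hence $\lambda_*\mu_w=\lambda_*\mu_u$.

Apply this to the $D$ coordinate forms. This confines $\mu_w$ to a finite grid determined by $u$. Apply it once more to an integer form that is injective on that grid. We obtain a finite list of tests, computable from $u$, that $\mu_w$ passes if and only if $\mu_w=\mu_u$.

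**The network.** Lemma A.1 holds for this attention, with the same proof. The program enumerates the words $u\in L$. For each one it runs the tests and keeps the largest absolute discrepancy in a register $\Delta\in[0,1]$, initially $0$. After clearing denominators and dividing by a large power of two, every query is dyadic and every discrepancy is an affine form in the attention result with small dyadic coefficients. Instructions that load $1$, copy, halve, negate and add therefore suffice to compute them.

It remains to test whether $\Delta=0$, which we do with self-attention. Mark the seed by a coordinate that $F$ always sets to zero. Give the seed the key $(1,0)$ and value $1$, and give later positions the key $(0,1)$ and value $0$. Use the query $(1-\Delta,1)$. At any time $t\ge1$, the result $v$ is $1$ if $\Delta>0$, and it is $1/(t+1)\le1/2$ if $\Delta=0$. After the tests for $u$, the program sets $o\leftarrow\sigma(2-2v)$.

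The network accepts $w$ exactly when $\mu_w=\mu_u$ for some $u\in L$, that is, when $w\in L$. Finally, $w\mapsto\mu_w$ is injective exactly when $\operatorname{pos}$ is, and without an encoding $\mu_w$ records exactly the proportions of the letters. ∎

### A.7 Proof of Theorem 3.8

Selecting the next instruction as the smallest coordinate of a running sum is also the principle of the programming language known as the Waterfall Model.

**The machine.** Let $L$ be r.e. We use a counter machine with nonnegative counters, among them $G$ and $H$. Each state has either one unconditional transition, or a zero transition and a nonzero transition for some counter. The exception is a state $\mathsf{read}$, which has one transition for each letter and one *end* transition.

In state $\mathsf{read}$, the counter $G$ holds a numerical code of the prefix read so far, and $H$ holds the next position. After a letter transition the machine updates $G$, increments $H$, and returns to $\mathsf{read}$. After the end transition it semidecides whether $G$ codes a word of $L$. Halting states loop. Number the transitions other than the letter transitions by $2,\ldots,c$.

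A configuration is a vector $z$ consisting of the one-hot state $I$, the counters, a coordinate $\kappa=1$ and a coordinate $\iota=0$. The seed $z_0$ is exceptional: it has $\iota=1$ and all other coordinates zero.

**The network.** Self-attention has zero scores and averages the configuration coordinates of $y_0,\ldots,y_t$. With no residual connection, the query over the input is $z_t/(t+1)$, where $z_t$ is the sum of those coordinates. The positive factor does not affect hard attention. Define the key $k_i$ of input position $i$ by the following linear forms.

| Position $i$ | $\langle z,k_i\rangle$ |
|---|---|
| $i=1$ | $2\kappa$ |
| $2\le i\le c$, zero transition of counter $C$ from state $s$ | $2C+2(\kappa-I_s)$ |
| $2\le i\le c$, any other transition from state $s$ | $\kappa+2(\kappa-I_s)$ |
| $i>c$ | $4(i\kappa-H)+2(\kappa-I_{\mathsf{read}})+\iota$ |

The value at position $i$ is the one-hot vector of the pair $(\min(i,c+1),a_i)$. Keys and values are ReLU functions of $(e_{a_i},i)$, since $\sigma(1-|i-j|)$ tests whether the integer $i$ equals $j$. No encoder layer is needed. We take $O$ to be the identity. Only finitely many attention results will occur, so we may prescribe $F$ freely on them.

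**The first step.** The query $z_0$ selects exactly the positions $i\le\min(n,c)$. Their average determines the prefix $u$ of this length. It involves position $1$, which distinguishes it from every result produced by a true configuration below.

If $|u|<c$, then $u$ is the whole input. We let $F$ return no change to $z$, with $o=1$ if $u\in L$ and $o=0$ otherwise. The same step then repeats forever. If $|u|=c$, we let $F$ return the change from $z_0$ to the configuration in state $\mathsf{read}$ in which $G$ codes $u$ and $H=c+1$.

**Later steps.** In a true configuration, position $1$ and all transitions from other states have form at least $2$. For $i>c$, the form is congruent to $2$ modulo $4$ outside state $\mathsf{read}$, and it equals $4(i-H)$ in that state. The unique minimizer of $|\langle z,k_i\rangle|$ is therefore:

- the zero transition of the current state, with form $0$, if the tested counter is zero;
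- position $H$, with form $0$, if the state is $\mathsf{read}$ and $H\le n$;
- otherwise the unconditional, nonzero or end transition of the current state, with form $1$.

In each case the selected value identifies the correct transition. Let $F$ return the change that it makes to $z$, with $o=1$ if it enters the accepting state and $o=0$ otherwise. By induction $z_t$ follows the machine, and the network accepts $L$. ∎

### A.8 Proof of Proposition 3.9

Now $y_{t+1}=G(\operatorname{Att}_\mu(p_t,k^e,v^e))$ for a fixed ReLU network $G$. The encoder values are bounded, so all outputs are bounded independently of $t$ and $\mu$. The same then holds for all queries $p_t$.

As in Section A.1, $\operatorname{Att}_\mu(p,k^e,v^e)$ is Lipschitz in $\mu$, uniformly over bounded $p$. At $\mu=\delta_0$ it does not depend on $p$. So there is a constant $C$ such that, for all $t\ge1$ and all $\mu$,
$$|o_t(\mu)-o_t(\delta_0)|\le C\,W(\mu,\delta_0).$$
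Any limit of the outputs satisfies the same inequality, and $\sqrt{W(\mu,\delta_0)}$ does not. ∎

## B Proofs for Section 4

**Lemma B.1.** *Suppose that each cell holds a vector with entries in $[0,1]$, updated from its own and its neighbors' vectors by a fixed feed-forward network of $\sigma$-units. Then, for some constant $\lambda$, an update $S'=\sigma(K*S)$ on the same neighborhood simulates one step in $\lambda$ iterations. The channels holding the simulated vectors are zero at the intermediate iterations.*

*Proof.* Since $\sigma$ is the identity on $[0,1]$, we may assume that the network has $\lambda$ layers, each reading only the preceding one. Add to each layer a unit that copies a constant $1$ from the preceding layer of the same cell, and use it in place of the biases.

Use $\lambda$ groups of channels, with group $j$ computed from group $j-1$ modulo $\lambda$. The embedding puts the initial vector and the constant in group $0$, and zeros elsewhere. There are no biases, so a group that is zero in all cells produces a zero group. By induction, at time $t$ only group $t\bmod\lambda$ can be nonzero, and it holds the correct layer values. ∎

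### B.1 Proof of Theorem 4.1

Each cell holds a stack machine and a one-hot letter register, which initially contains its own input letter. At each step the machine reads the register, and the register is replaced by that of the left neighbor.

The machine in cell $n$ receives $a_n,\ldots,a_1$, followed by zero vectors from the padding. It pushes the letters onto stacks, one stack for each coordinate. At the first zero vector it starts a semidecision procedure for the language. The output $o$ is the indicator of its accepting state. Theorem 2.3 and Lemma B.1 give the required network. Conversely, every accepted language is r.e. by direct simulation. ∎

### B.2 Proof of Theorem 4.2

A uniform network with circular convolutions evolves on $w$ exactly as it would on the infinite array $\hat w$. Thus $o_t$ is a computable function of $\hat w_{-Ct}\cdots\hat w_{Ct}$, where $C\ge1$ depends only on the kernel sizes. This function does not depend on $n$. The windows on which it is positive, over all $t$, form an r.e. set $G$ that defines the accepted language.

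Conversely, let $G$ be r.e. Give each cell two letter registers, shifted in opposite directions. At step $t$ the machine in cell $n$ receives $\hat w_{-t}$ and $\hat w_t$. It buffers these letters, pushing them onto one set of stacks while it transfers the contents of a second set to its working memory, and then exchanging the two sets.

Between transfers it runs stages $j=1,2,\ldots$. In stage $j$ it enumerates $G$ for $j$ steps and compares the words found with the central windows stored so far. It accepts if and only if some central window of $\hat w$ belongs to $G$. Theorem 2.3 and Lemma B.1 turn this into a gate-free network whose kernel has length three. ∎
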